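# A Second Guess Is Worth One Dimension: Margin-Independent Learning of Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification into $k$ unknown disjoint convex regions of the unit ball in $\mathbb R^d$. The learner names a list of labels and pays the distance from the query to the nearest listed region. We show that a second guess is worth exactly one dimension, and that further guesses do not improve the rate as long as some label is left out. With one guess, the optimal loss over $T$ rounds is bounded if and only if $d\le3$, and it is $\Theta(T^{(d-4)/(d-2)})$ for $d\ge5$. This matches the lower bound of Guruganesh, Liu, Schneider and Wang. With any number of guesses from $2$ to $k-1$, the optimal loss is bounded if and only if $d\le4$, and it is $\Theta(T^{(d-5)/(d-3)})$ for $d\ge6$. The main step shows that three convex regions, however thin, can be confused repeatedly only near four affine subspaces of codimension two.

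## 1 Introduction

An online classifier that faces queries arbitrarily close to a decision boundary can be made to err forever. Guruganesh, Liu, Schneider and Wang [GLSW21] proposed charging each error by its size, measured as the distance from the query to the predicted region. They showed that a halfspace can then be learned with total loss independent of the horizon $T$. For two arbitrary disjoint convex regions in $\mathbb R^d$, they proved a lower bound of $\Omega(T^{(d-4)/(d-2)})$ and gave no upper bound.

Their adversary places each query on a hyperplane separating the two classes, where either label is still possible. A learner allowed to name two labels would defeat this adversary outright. To hurt such a learner, one needs queries at which three convex regions are all still possible, and to hurt a learner with ten guesses one needs eleven. This suggests a question: *how much is each additional guess worth?*

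If regions met generically, each guess would remove one dimension from the problem. On the other hand, convex regions can be stacked like arbitrarily thin sheets of paper, so that all of them are close to a common hyperplane. This suggests that extra guesses remove nothing. We show that the truth lies in between: the second guess removes one dimension, and later guesses remove none.

### 1.1 Our Results

Fix $d\ge2$, the number of regions $k$, and the number of guesses $m$, where $1\le m<k$. The rates are governed by the *effective dimension*
$$n=\begin{cases}d-1&\text{if }m=1,\\ d-2&\text{if }m\ge2.\end{cases}$$
Implied constants may depend on $d$ and $k$. All lower bounds hold for randomized learners on query sequences fixed in advance.

#### 1.1.1 Robust Mistake Bounds

Call a round a *$\delta$-mistake* if its loss exceeds $\delta$. Counting these rounds gives the robust mistake bound of [GLSW21], which makes no margin assumption on the queries. We determine it in every dimension. Let
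$$h_n(\delta)=\delta^{-(n-1)/2}+\log(1/\delta).$$

**Theorem 1** (from Theorems 9 and 11). *As $\delta\to0$, the optimal expected number of $\delta$-mistakes is $\Theta(h_n(\delta))$. A single algorithm attains this bound for all $\delta$ and all horizons.*

In particular, a learner that lists all labels but one gains only a constant factor over a learner that lists two.

#### 1.1.2 Total Loss

**Theorem 2** (from Theorems 9 and 11). *The optimal expected total loss is $\Theta(1)$ for $n\le2$ and $\Theta(T^{(n-3)/(n-1)})$ for $n\ge4$.*

When $n=3$, mistakes of any one scale contribute only a constant, so the argument of [GLSW21] gives no growth. The loss nevertheless diverges.

**Theorem 3** (Restatement of Theorem 12). *For $n=3$, the optimal expected total loss is $\Omega(\log\log\log T)$ and $O(\sqrt{\log T})$.*

We do not determine the exact growth rate for $n=3$. The theorems do decide in every case whether the loss can be made independent of the horizon.

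| Dimension | One guess | From $2$ to $k-1$ guesses |
|---|---|---|
| $d=2,3$ | $\Theta(1)$ | $\Theta(1)$ |
| $d=4$ | unbounded, $O(\sqrt{\log T})$ | $\Theta(1)$ |
| $d=5$ | $\Theta(T^{1/3})$ | unbounded, $O(\sqrt{\log T})$ |
| $d\ge6$ | $\Theta(T^{(d-4)/(d-2)})$ | $\Theta(T^{(d-5)/(d-3)})$ |

The algorithms attaining these bounds are not efficient. For fixed $d$ and $k$, Appendix C gives a polynomial-time variant. It loses a logarithmic factor in Theorem 1 and still has bounded loss whenever $n\le2$.

**Related work.** The best previous upper bound we know of follows from a general theorem of Dewasurendra [Dew26], which bounds the number of $\delta$-mistakes by the metric entropy of the loss class plus $O(\log(1/\delta))$. For convex regions and one guess, it gives $O(\delta^{-(d-1)/2})$. The resulting total loss is $O(\log T)$ for $d=3$ and $O(T^{(d-3)/(d-1)})$ for $d\ge4$. Our bounds improve on this by one dimension with one guess, and by two dimensions with two. The optimal bounds now known for linear scores [GGL+26] do not cover general convex regions.

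Moran, Sharon, Tsubari and Yosebashvili [MSTY23] characterize online list learning under the zero-one loss by a Littlestone-type dimension, and leave continuous losses for future work. Lists also appear in contextual recommendation [GGK+21].

Several of our tools have earlier sources. The weight update follows Joshi et al. [JLB+25], and the sum over scales follows [Dew26]. Defeating a countable family of betting strategies is the idea of defensive forecasting [VTS05]. The linear program in Lemma 8 extends the two-to-many reduction of [GLSW21] to lists, and the packing in Theorem 11 is theirs. The coloring game in Section 4 is a metric relative of online geometric hypergraph coloring [KLP16].

## 2 Model

**Notation.** We write $B_d$ for the closed unit ball and $d_H$ for Hausdorff distance. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. An *$n$-flat* is an affine subspace of dimension $n$. The distance to the empty set is $+\infty$.

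### 2.1 Online Multiclass Learning with Lists

The hidden regions $R_1,\dots,R_k\subseteq B_d$ are nonempty, convex and pairwise disjoint. They need not cover the ball. In round $t$, the adversary presents a query $q_t\in\bigcup_iR_i$, which may depend on earlier rounds. The learner outputs a set $L_t$ of $m$ labels and is then told the label $y_t$ with $q_t\in R_{y_t}$. Its loss, which it does not observe, is
$$\ell_t=\min_{i\in L_t}\operatorname{dist}(q_t,R_i).$$
The case $m=1$ is the general convex region model of [GLSW21].

### 2.2 Covering Convex Sets

We use Bronshtein's theorem [Bro76]: for $n\ge2$, the nonempty compact convex subsets of $B_n$ have a $\gamma$-net in Hausdorff distance of size $\exp(O(\gamma^{-(n-1)/2}))$. For $n\le1$, a net of size $O(\gamma^{-2})$ clearly exists. In all cases, for $\gamma\le1/2$, the logarithm of the size is $O(h_n(\gamma))$.

## 3 Learning with One or Two Guesses

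Extra labels cannot increase the loss, so in this section we take $m\in\{1,2\}$. Put $r=m+1$, so that $n=d-r+1$. Implied constants in this section depend only on $d$.

A round in which the list misses the true label involves exactly $r$ labels. We group such rounds by these labels. Our algorithm makes the true label look unpredictable within each group. We first show that this unpredictability forces the queries to lie near a few $n$-flats.

A *transcript* is a finite sequence of *entries* $(q,c)$, each consisting of a point $q\in B_d$ and a color $c\in[r]$. It is *separated* if its color classes have pairwise disjoint convex hulls. The *score* of an entry is the distance from its point to the nearest convex hull of another color class.

A *rule* reads a transcript in order and decides whether to *flag* each entry. It sees all earlier entries and the current point, but not the current color.

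**Definition.** A transcript is *$N$-mixed* for a family of rules if, whenever a rule in the family flags at least $N$ entries, all $r$ colors occur among the first $N$ entries that it flags.

In particular, a rule in the family that misses some color flags fewer than $N$ entries.

### 3.1 The Two-Label Case: Localizing to a Hyperplane

**Lemma 4.** *Let $r\in\{2,3\}$ and $0<\gamma\le1/100$. There is a family of $\gamma^{-O(1)}$ rules with the following property. In every separated transcript that is $N$-mixed for the family, all but $2N$ entries lie within $2\gamma$ of one hyperplane.*

*Proof.* Include the rule that flags everything. We may assume that there are at least $N$ entries, so all colors occur. Choose $f(q)=\langle v,q\rangle-b$, with $|v|=1$ and $|b|\le1$, that is negative on color 1 and positive on color 2.

A fixed set of $\gamma^{-O(1)}$ affine functions contains some $\tilde f$ with $|\tilde f-f|\le\gamma$ on $B_d$. For every member of this set, include the rules "$\tilde f(q)>\gamma$" and "$\tilde f(q)<-\gamma$". For our $\tilde f$, the first rule misses color 1 and the second misses color 2. Every entry flagged by neither has $|f(q)|\le2\gamma$. ∎

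### 3.2 The Three-Label Case: Localizing to Codimension Two

With three colors, we would like to intersect two separating hyperplanes. However, they may agree to far greater precision than $\gamma$, with one region squeezed between them. No finite net can tell all such pairs apart. Our rules instead read the location and thickness of the gap from the transcript itself.

**Lemma 5.** *Let $r=3$ and $0<\gamma\le1/100$. There is a family of $\gamma^{-O(1)}$ rules with the following property. In every separated transcript that is $N$-mixed for the family, all but $O(N)$ entries lie within $O(\gamma)$ of a union of at most four $(d-2)$-flats.*

*Proof.* We introduce rules as they are needed and count them at the end. As before, we may assume that all colors occur.

Let $H$ be the hyperplane from Lemma 4. Choose a coordinate in which its unit normal has magnitude at least $1/\sqrt d$, and call this coordinate vertical. Write points as $(x,z)$, with $x\in B_{d-1}$ and $z$ vertical. Put $\hat x=(1,x)/\sqrt2$. We identify an affine function $g$ of $x$ with the vector $g\in\mathbb R^d$ for which $g(x)=\langle g,\hat x\rangle$. Thus $|g(x)|\le|g|$. For a unit vector $e$, the *slab* of $e$ is the set $\{x\in B_{d-1}:|e(x)|\le2\gamma\}$.

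Any two color classes are strictly separated by a hyperplane, which we may perturb to be the graph of an affine function. Hence one class of each pair lies below the other. Every tournament on three vertices contains a directed path through all three. We can therefore name the colors *low*, *middle* and *high*, and find affine functions $g_1,g_2$, so that
$$\text{low: }z<g_1(x),\qquad\text{middle: }g_1(x)<z<g_2(x),\qquad\text{high: }z>g_2(x).\tag{1}$$
Let $\theta=|g_2-g_1|>0$. We will show that all but $O(N)$ entries have $x$ in one of four slabs.

*Step 1: locating the gap.* Read the transcript in order. *Select* a middle entry whenever its $\hat x$ is at distance more than $\gamma$ from the span of the vectors selected earlier. At most $d$ entries are selected.

For each $0\le i<d$, consider the rule that flags an entry if exactly $i$ entries have been selected so far and $\hat x$ is more than $\gamma$ from their span. This rule stops flagging after its first middle entry, so it flags at most $N$ entries. The spans are nested. Hence, until the $d$-th selection, all but $dN$ entries have $\hat x$ within $\gamma$ of a single proper subspace of $\mathbb R^d$. These entries lie in one slab. If the $d$-th selection never occurs, the claim about slabs is proved.

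Otherwise, let $g_0$ be the affine function that interpolates $z$ at the selected entries. The matrix whose rows are their vectors $\hat x$ has determinant at least $\gamma^d$ in absolute value and operator norm at most $\sqrt d$. Its inverse therefore has operator norm at most $d^{(d-1)/2}\gamma^{-d}$. At each selected entry, (1) gives $0<|g_i(x)-g_0(x)|\le\theta$ for $i=1,2$. Consequently
$$0<\theta_i:=|g_i-g_0|\le M\theta,\qquad M=d^{d/2}\gamma^{-d}.\tag{2}$$
From now on we consider only entries after the $d$-th selection. A rule can compute $g_0$ by then, so we subtract $g_0$ from $z$, $g_1$ and $g_2$. This preserves (1) and $\theta$, and makes $|g_i|=\theta_i$.

*Step 2: finding a scale.* From a fixed $\gamma$-net of the unit sphere, choose $e_1,e_2,e_3$ within $\gamma$ of
$$g_1/\theta_1,\qquad g_2/\theta_2,\qquad(g_2-g_1)/\theta,$$
respectively. Their slabs are the remaining three slabs. The entries outside these slabs fall into at most eight *cells*, according to the signs of $e_1(x),e_2(x),e_3(x)$. On each cell, the functions $g_1$, $g_2$ and $g_2-g_1$ have constant signs, and
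$$\gamma\theta_i\le|g_i(x)|\le\theta_i\quad(i=1,2),\qquad|g_2(x)-g_1(x)|\ge\gamma\theta.\tag{3}$$
It suffices to show that every cell has fewer than $3N$ entries.

Suppose that a cell has at least $3N$ entries. By the rule that flags the cell, its first middle entry $(x^*,z^*)$ is among its first $N$ entries. Since $g_2(x^*)>g_1(x^*)$, we have
$$g_2-g_1\ge\gamma\theta\quad\text{throughout the cell.}\tag{4}$$
Call the entries of the cell after $(x^*,z^*)$ *late*. There are at least $2N$ of them. So one of the rules "late and $z\ge z^*$" and "late and $z<z^*$" flags at least $N$ entries.

In the first case the rule flags a low entry $(x,z)$, and
$$g_1(x^*)<z^*\le z<g_1(x).$$
In the second case the rule flags a high entry $(x,z)$, and
$$g_2(x)<z<z^*<g_2(x^*).$$
Thus, for $i=1$ or $i=2$, the number $z^*$ lies between two values of $g_i$ on the cell. These values have the same sign, so (3) gives
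$$\gamma\theta_i\le|z^*|\le\theta_i.$$
The observed number $|z^*|$ therefore reveals the size of $g_i$ up to a factor of $1/\gamma$.

*Step 3: placing a hyperplane in the gap.* Let $\varepsilon=\gamma/(2M)$. The vector $g_i/|z^*|$ has norm at most $1/\gamma$. Choose $\tilde g$ within $\varepsilon$ of it from a fixed net of the ball of that radius. Define
$$G(x)=\begin{cases}|z^*|\,(\tilde g(x)+\varepsilon)&\text{if }i=1,\\ |z^*|\,(\tilde g(x)-\varepsilon)&\text{if }i=2.\end{cases}$$
By (2), $2\varepsilon|z^*|\le\gamma\theta$. Hence $g_1\le G\le g_1+\gamma\theta$ if $i=1$, and $g_2-\gamma\theta\le G\le g_2$ if $i=2$. In both cases, (4) gives $g_1\le G\le g_2$ on the cell.

The rule "late and $z\ge G(x)$" now misses the low color, and the rule "late and $z<G(x)$" misses the high color. So there are fewer than $2N$ late entries, a contradiction. This proves the claim about slabs.

*Step 4: from slabs to flats.* Return to the original coordinates. Consider a nonempty slab with $e=(a,b)\in\mathbb R\times\mathbb R^{d-1}$. Its points satisfy $|a+\langle b,x\rangle|\le3\gamma$. Hence $|a|\le|b|+3\gamma$, which forces $|b|\ge1/2$. The slab therefore lies within $6\gamma$ of a hyperplane $H'\subset\mathbb R^{d-1}$.

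Take a point whose $x$ is in the slab and which is within $2\gamma$ of $H$. Move it horizontally onto $H'\times\mathbb R$, and then vertically onto $H$. It travels at most $(6+8\sqrt d)\gamma$ and ends on the $(d-2)$-flat $H\cap(H'\times\mathbb R)$.

Finally, we count the rules. Apart from those of Lemma 4, each is specified by the net vectors $e_1,e_2,e_3,\tilde g$ and $O(1)$ further bits. The selected entries, $g_0$ and $z^*$ are computed from the past. Including all possible specifications gives $\gamma^{-O(1)}$ rules. ∎

### 3.3 Counting Entries with Large Score

For $0<\gamma\le1/2$ and an $n$-flat $F$, define the *tube* $U_F=\{q\in B_d:\operatorname{dist}(q,F)\le\gamma\}$. Fix a set $\mathcal A_\gamma$ of $\gamma^{-O(1)}$ such flats with the following property: the points of $B_d$ within $\gamma/2$ of any given $n$-flat lie in $U_F$ for some $F\in\mathcal A_\gamma$. Such a set is obtained by discretizing a base point and an orthonormal frame. Applying Lemma 4 or Lemma 5 at a small constant multiple of $\gamma$ gives the following.

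**Corollary 6.** *There is a family $\mathcal G_\gamma$ of $\gamma^{-O(1)}$ rules with the following property. In every separated transcript that is $N$-mixed for $\mathcal G_\gamma$, all but $O(N)$ entries lie in at most four tubes $U_F$ with $F\in\mathcal A_\gamma$.*

Let $\mathrm{Out}(U,K,\varepsilon)$ be the rule that flags $q$ when $q\in U$ and $\operatorname{dist}(q,K)>\varepsilon$.

**Lemma 7.** *Let $U$ be a tube, and let $K_c$ be the convex hull of the points of color $c$ in $U$. Suppose that for each $c$, either $d_H(K_c,\tilde K_c)\le\varepsilon$ or $K_c=\tilde K_c=\emptyset$. If the transcript is $N$-mixed for the rules $\mathrm{Out}(U,\tilde K_c,\varepsilon)$, then fewer than $rN$ entries in $U$ have score above $2\varepsilon$.*

*Proof.* The rule for $c$ misses color $c$, so it flags fewer than $N$ entries. An entry in $U$ with score above $2\varepsilon$ is more than $2\varepsilon$ from $K_c$ for every color $c$ other than its own. The rule for any such $c$ flags it. ∎

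### 3.4 From Three to Many Labels

For each set $S$ of $r$ labels, the algorithm keeps a transcript $\sigma_S$ whose colors are the elements of $S$. Whenever $y_t\notin L_t$, it appends $(q_t,y_t)$ to $\sigma_{L_t\cup\{y_t\}}$.

Each transcript is separated, because the hull of a color class lies in the corresponding region. For the same reason, the loss of a recorded round is at most the score of its entry. All other rounds have loss zero. It remains to choose the lists so that the transcripts are mixed.

**Lemma 8.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be finite nonempty families of rules. There is a randomized algorithm with the following guarantee against every adversary. For some random variable $Z\ge0$ with $\mathbb EZ\le1+\ln\binom kr$, almost surely, every $\sigma_S$ is $N_j$-mixed for $\mathcal F_j$ at all times and for all $j$, where*
$$N_j=\big\lceil3\big(j+\ln(3|\mathcal F_j|)+Z\big)\big\rceil.$$

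*Proof.* For a rule $\phi$ and a color $c$, let $w_{\phi,c}(\sigma)=0$ if $\phi$ flags an entry of color $c$ in $\sigma$. Otherwise let $w_{\phi,c}(\sigma)=(r/(r-1))^s$, where $s$ is the number of flagged entries. Define
$$\Phi(\sigma)=\sum_j\frac{2^{-j}}{r|\mathcal F_j|}\sum_{\phi\in\mathcal F_j}\sum_cw_{\phi,c}(\sigma),\qquad W=\sum_S\Phi(\sigma_S).$$
These sums converge, and initially $W\le\binom kr$.

Given the query $q$, let $D(L,c)$ be the change in $W$ if the list is $L$ and the true label is $c$. It is zero for $c\in L$. If $q$ is appended to a transcript with a uniformly random color, every weight is unchanged in expectation. Therefore
$$\sum_{c\in S}D(S\setminus\{c\},c)=0\quad\text{for every }S.\tag{5}$$

We claim that some distribution $\nu$ on lists satisfies $\sum_L\nu(L)D(L,c)\le0$ for every $c$. By the minimax theorem, it suffices to achieve this on average against each distribution $\mu$ on labels. If $\mu$ is supported on at most $r-1$ labels, use a list containing its support. Otherwise take $\nu(L)$ proportional to $\prod_{a\in L}\mu_a$. The expected change is then proportional to
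$$\sum_S\Big(\prod_{a\in S}\mu_a\Big)\sum_{c\in S}D(S\setminus\{c\},c),$$
which vanishes by (5). This proves the claim.

The algorithm finds such a $\nu$ by linear programming and samples its list from it. The values $W_t$ then form a nonnegative supermartingale. Put $Z=\max(0,\ln\sup_tW_t)$. Ville's maximal inequality gives $\Pr[Z>\ln\binom kr+s]\le e^{-s}$, which implies the bound on $\mathbb EZ$.

If the first $N$ entries flagged by some $\phi\in\mathcal F_j$ miss a color, then just after the last of them we have
$$\frac{2^{-j}}{3|\mathcal F_j|}(3/2)^N\le W\le e^Z.$$
This implies $N<N_j$. ∎

**Theorem 9.** *There is an algorithm whose expected number of $\delta$-mistakes is $O(k^r(h_n(\delta)+\log k))$ for all $\delta\le1/2$ and all $T$. For fixed $k$, its expected total loss is $O(1)$ if $n\le2$ and $O(T^{(n-3)/(n-1)})$ if $n\ge4$.*

*Proof.* For $\gamma=2^{-j}$, let $\mathcal F_j$ consist of $\mathcal G_\gamma$ and the rules $\mathrm{Out}(U_F,\tilde K,2\gamma)$ with $F\in\mathcal A_\gamma$. Here $\tilde K$ is either empty or a member of a $\gamma$-net for the compact convex subsets of the projection of $B_d$ onto $F$. That projection is an $n$-dimensional unit ball, so $\ln|\mathcal F_j|=O(h_n(\gamma))$. Run the algorithm of Lemma 8.

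A nonempty subset of $U_F$ is within Hausdorff distance $\gamma$ of its projection onto $F$. Corollary 6 and Lemma 7 therefore show that each transcript has
$$O(N_j)=O(h_n(\gamma)+Z)\tag{6}$$
entries with score above $4\gamma$. Summing over transcripts and taking expectations proves the first claim.

Every loss is at most $2$, so for any $\delta_0\in[0,2]$,
$$\sum_t\ell_t\le T\delta_0+\int_{\delta_0}^2\#\{t:\ell_t>\delta\}\,d\delta.$$
Take $\delta_0=0$ if $n\le2$, and $\delta_0=T^{-2/(n-1)}$ if $n\ge4$. ∎

## 4 Learning with Any Number of Guesses: Lower Bound

We now allow any $m<k$ and put $\kappa=m+1$. One coordinate is enough to keep two labels possible forever. Two coordinates are enough for any number of labels, because the regions can be arranged as wedges around a common axis. The other $n$ coordinates are then unconstrained.

In the *coloring game*, an adversary presents points $p_1,p_2,\dots\in\frac12B_n$ one at a time, and a painter immediately gives each a color $c_t\in[\kappa]$. The color classes need not have disjoint hulls. When the game ends, the score $s_t$ of $p_t$ is its distance to the nearest hull of another color class.

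**Lemma 10.** *There are constants $\eta,\omega>0$, depending only on $\kappa$, such that the following holds. Fix a finite adversary strategy in the coloring game and a randomized learner. Then there are a play of that strategy and a fixed learning instance of the same length such that, in each round $t$, with probability at least $\binom km^{-1}$,*
$$\ell_t\ge\max\{\min(s_t,1/4),\ \omega\eta^t/4\}.$$

*Proof.* Choose distinct unit vectors $v_1,\dots,v_\kappa\in\mathbb R^{d-n}$. This is possible because $d-n=1$ when $\kappa=2$, and $d-n=2$ otherwise. Let $\omega=\min_{c\ne c'}(1-\langle v_c,v_{c'}\rangle)\in(0,2]$ and $\eta=\omega/10$.

Start with $b_1=0$. In round $t$, present $q_t=(p_t,b_t)$. Consider the learner's most likely list when it is run on the queries and labels chosen so far. Take the true label $c_t\in[\kappa]$ outside that list, use it as the color of $p_t$, and set $b_{t+1}=b_t-\eta^tv_{c_t}$. This defines a deterministic sequence with $|b_t|\le1/4$ and $|q_t|\le3/4$.

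Let $b^*$ be the value of $b$ after the last round. Then $b_t-b^*=\eta^t(v_{c_t}+e_t)$, where $|e_t|\le\eta/(1-\eta)\le\omega/8$. For every $c\ne c_t$, it follows that
$$\langle b_t-b^*,\,v_{c_t}-v_c\rangle\ge\omega\eta^t/2.$$
So the function $\langle b-b^*,v_c-v_{c'}\rangle$ is positive on queries labeled $c$ and negative on queries labeled $c'$. The hulls of the label classes are therefore pairwise disjoint, and $q_t$ is at distance at least $\omega\eta^t/4$ from each hull other than its own. Projecting onto the first $n$ coordinates shows that this distance is also at least $s_t$.

Take these hulls as the regions. Give each unused label its own single point on the unit sphere, which is at distance at least $1/4$ from all queries. The stated loss is incurred whenever the learner plays its most likely list. ∎

**Theorem 11.** *For all sufficiently small $\delta$, every learner can be forced to make $\Omega(h_n(\delta))$ $\delta$-mistakes in expectation. Its worst-case expected total loss is $\Omega(1)$, and is $\Omega(T^{(n-3)/(n-1)})$ for $n\ge4$.*

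*Proof.* Taking $p_t=0$ for all $t$ in Lemma 10 gives $\Omega(\log(1/\delta))$ mistakes and $\Omega(1)$ total loss.

For $n\ge2$, present $\Omega(\varepsilon^{-(n-1)})$ points on the sphere of radius $1/2$ with pairwise distances at least $\varepsilon$. Distinct points satisfy $\langle p,p'\rangle\le1/4-\varepsilon^2/2$. Hence each point is at distance at least $\varepsilon^2$ from the hull of the others, and its score is at least $\varepsilon^2$ under every coloring. Take $\varepsilon=\sqrt{2\delta}$ for the mistake bound and $\varepsilon=\Theta(T^{-1/(n-1)})$ for the loss bound. ∎

## 5 The Critical Dimension

**Theorem 12.** *For $n=3$, the optimal expected total loss is $\Omega(\log\log\log T)$ and $O(\sqrt{\log T})$.*

On a convex surface in $\mathbb R^3$, a point that protrudes by $s^2$ occupies a cap of area about $s^2$. Packing such caps earns only a constant. We show that the adversary can make many points of a single color protrude in one cap, provided that it may tilt the surface after seeing the colors. A two-dimensional surface can be tilted at a point at an arbitrarily small cost in curvature energy, so most of the surface remains available at finer scales. Appendix A carries out this construction. Appendix B proves the upper bound.

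## A The Critical Dimension: Lower Bound

We play the coloring game in $\mathbb R^2\times\mathbb R$ and rescale into $\frac12B_3$ at the end. Fix an integer $J\ge1$, and put $\lambda=5\kappa^2$ and $A=2\kappa\lambda^J$. We will force a total score of $\Omega(J)$ using $\exp(\exp(\exp(O(J))))$ points.

### A.1 Many Points of One Color in a Single Cap

**Lemma 13.** *The adversary can present $J$ points $(x_t,z_t)$, with $|x_t|\le2$ and $|z_t|\le A$, so that the following holds against every painter. There are a color $c$, used at least $J/\kappa$ times, and a vector $w$ with $|w|\le A$, such that the numbers $D_t=\langle w,x_t\rangle-z_t$ satisfy*
$$|D_t-2c^2|\le\tfrac12\ \text{ if }c_t=c,\qquad D_t\le2c^2-\tfrac32\ \text{ if }c_t\ne c.$$

*Proof.* Define $\alpha_t=\sum_{i\le t}4c_i\lambda^{J-i}$ and $\beta_t=\sum_{i\le t}2c_i^2\lambda^{J-i}$. Both lie in $[0,\lambda^J]$. In round $t$, present
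$$x_t=\lambda^{t-J}\big(1,\,-\alpha_{t-1}\lambda^{-J}\big),\qquad z_t=-\lambda^{t-J}\beta_{t-1}.$$
This point depends only on earlier colors. At the end, let $c$ be a most frequent color, and take $w=(c\alpha_J-\beta_J,\ c\lambda^J)$. The norm bounds are immediate. Moreover,
$$D_t=\lambda^{t-J}\big(c(\alpha_J-\alpha_{t-1})-(\beta_J-\beta_{t-1})\big)=\sum_{i=t}^J\lambda^{t-i}\big(2c^2-2(c-c_i)^2\big).$$
The terms with $i>t$ sum to at most $2\kappa^2/(\lambda-1)\le1/2$ in absolute value. The term with $i=t$ equals $2c^2$ if $c_t=c$, and is at most $2c^2-2$ otherwise. ∎

### A.2 Tilting a Surface

The next lemma uses the standard logarithmic cutoff in the plane.

**Lemma 14.** *There is an integer $\rho$, with $100A\le\rho\le\exp(O(A^2))$, such that the following holds. For every $|w|\le A$ there is a smooth function $\varphi_w:\mathbb R^2\to\mathbb R$, supported in $\{|x|<\rho\}$ and equal to $\langle w,x\rangle$ near the origin, for which*
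$$|\nabla^2\varphi_w|\le\tfrac14,\qquad\int|\nabla^2\varphi_w|^2\le1,\qquad\nabla^2\varphi_w\text{ is 1-Lipschitz}.$$

*Proof.* Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\Lambda\ge1$, let $\varphi_w(x)=\langle w,x\rangle\,\psi(\ln|x|/\Lambda)$. Its Hessian vanishes outside the annulus $e^\Lambda\le|x|\le e^{2\Lambda}$. On the annulus,
$$|\nabla^2\varphi_w|=O\Big(\frac A{\Lambda|x|}\Big),\qquad|\nabla^3\varphi_w|=O\Big(\frac A{\Lambda|x|^2}\Big).$$
Hence $\int|\nabla^2\varphi_w|^2=O(A^2/\Lambda)$. Take $\Lambda$ to be a sufficiently large constant times $A^2$, and let $\rho=\lceil e^{2\Lambda}\rceil+1$. ∎

### A.3 Proof of the Lower Bound in Theorem 12

**The strategy.** The adversary maintains a smooth function $u$, initially $|x|^2/2$, and a collection of *protected* discs, initially empty. Write $E=\nabla^2u-I$ and $a=4\kappa+2$.

In generation $g=1,2,\dots$, divide $[0,1]^2$ into squares of side $l_g=\rho^{-3g}$, and let $s_g=l_g/(2\rho)$. Call a square *free* if, at the start of the generation, it meets no protected disc and $|E|\le1/4$ throughout it. In each free square the adversary plays the following *gadget*. Here $o$ is the center of the square, $s=s_g$, and $\tau_0$ is the current affine function tangent to $u$ at $o$.

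1. Run Lemma 13, presenting the points $\big(o+sx_t,\ \tau_0(o+sx_t)+s^2z_t\big)$. Let $c$ and $w$ be the resulting color and vector.
2. Add $s^2\varphi_w((x-o)/s)$ to $u$.
3. Protect the closed disc of radius $as$ around $o$.

The support of the perturbation and the protected disc both lie in the interior of the square. Hence $|E|\le1/2$ everywhere at all times, and the protected discs are disjoint.

After step 2, the function tangent to $u$ at $o$ is $\tau(x)=\tau_0(x)+s\langle w,x-o\rangle$, and it never changes again. Call $\tau(x)-z$ the *depth* of a point $(x,z)$ with respect to this gadget. The gadget's own $t$-th point has depth $s^2D_t$.

Let $\Sigma$ be the sum of $s^2$ over all gadgets played so far. The adversary stops at the end of the first generation in which $\Sigma$ exceeds the constant
$$\Sigma_0=\frac1{2\,(128+\pi(a+1)^2)}.$$

**The number of points.** The perturbations within one generation have disjoint supports. Before generation $g\ge2$, the function $E$ is therefore Lipschitz with constant $\sum_{g'<g}1/s_{g'}\le4\rho/l_{g-1}$. So it varies by at most $6/\rho^2\le1/8$ on each square of generation $g$. The same bound is trivial for $g=1$.

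We claim that $\int|E|^2\le2\Sigma$. Let $P$ be the Hessian of one perturbation, so that $\int|P|^2\le s^2$. Compact support gives $\int P=0$, and Cauchy–Schwarz gives $\int|P|\le l_gs=2\rho s^2$. The perturbation therefore increases $\int|E|^2$ by
$$\int|P|^2+2\int\langle E-E(o),P\rangle\le s^2+\frac{12}{\rho^2}\cdot2\rho s^2\le2s^2,$$
which proves the claim.

Now consider the squares that are not free. If $|E|>1/4$ somewhere on a square, then $|E|\ge1/8$ throughout it. Such squares have total area at most $128\Sigma$. A square that meets a protected disc of radius $as'$ has diameter at most $s'$, so it lies in the concentric disc of radius $(a+1)s'$. Such squares have total area at most $\pi(a+1)^2\Sigma$.

Thus, while $\Sigma\le\Sigma_0$, at least half of the squares are free, and the generation increases $\Sigma$ by at least $1/(8\rho^2)$. The game ends within $\rho^2$ generations. The number of points is at most
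$$2J\rho^{6\rho^2}=\exp(\exp(\exp(O(J)))).$$

**The scores.** Let $u$ now be the final function. It satisfies $\frac12I\preceq\nabla^2u\preceq\frac32I$. Fix a gadget with center $o$, scale $s$, tangent function $\tau$ and color $c$. Let $(x,z)$ be a point of another gadget, with center $o'$, scale $s'$ and tangent function $\tau'$.

Since $|x-o'|\le2s'$, we have $u(x)\le\tau'(x)+3s'^2$. Lemma 13 then gives
$$z\ge\tau'(x)-(2\kappa^2+1)s'^2\ge u(x)-(2\kappa^2+4)s'^2.$$
The protected discs are disjoint, so $|x-o|\ge(a-2)s'=4\kappa s'$. Hence
$$u(x)\ge\tau(x)+\tfrac14|x-o|^2\ge\tau(x)+4\kappa^2s'^2.$$
Because $\kappa\ge2$, these inequalities give $z\ge\tau(x)$. Points of other gadgets thus have depth at most zero.

It follows that every point in the game whose color differs from $c$ has depth at most $(2c^2-\frac32)s^2$. Depth is affine, so the same bound holds on the convex hull of these points. Meanwhile, at least $J/\kappa$ points of color $c$ in our gadget have depth at least $(2c^2-\frac12)s^2$.

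The origin lies outside every perturbation, so $u(0)=0$ and $\nabla u(0)=0$. On $[0,1]^2$ we therefore always have $0\le u\le3/2$ and $|\nabla u|\le3/\sqrt2$. In particular, depth is 3-Lipschitz, and each of these $J/\kappa$ points has score at least $s^2/3$. The same bounds show that all presented points have norm at most $4$.

Scale the construction by $1/8$. The scores, even after truncation at $1/4$, sum to at least $J\Sigma_0/(24\kappa)$. Choose $J=\Theta(\log\log\log T)$ so that the game has at most $T$ points, and apply Lemma 10. Any remaining rounds can be filled by repeating a query. ∎

## B The Critical Dimension: Upper Bound

Integrating Theorem 9 gives $O(\log T)$ for $n=3$. To improve this, we show that no convex set is hard to approximate at every scale. We use two known results.

* **Birman and Solomjak** [BS67]. The unit ball of the Sobolev space $W^{2,2}$ on a square has an $\varepsilon$-net in the supremum norm of size $\exp(O(1/\varepsilon))$.
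* **Talagrand** [Tal14, Section 4.1]. Let $\mathcal B$ be the unit ball of a Hilbert space, and let $\|\cdot\|$ be another norm on that space. Suppose that for every $i\ge0$, the set $\mathcal B$ is covered by $2^{2^i}$ balls of $\|\cdot\|$-radius $O(2^{-i})$. Then there are partitions $\mathcal P_i$ of $\mathcal B$ into at most $2^{2^i}$ parts such that $\sum_i(2^i\operatorname{diam}\mathcal P_i(f))^2=O(1)$ uniformly over $f\in\mathcal B$. Here $\mathcal P_i(f)$ is the part containing $f$, and diameters are measured in $\|\cdot\|$.

**Lemma 15.** *There are families $\mathcal N_i$, each consisting of at most $2^{2^i}$ compact convex subsets of $B_3$, such that every nonempty compact convex $K\subseteq B_3$ satisfies*
$$\sum_i\Big(2^i\min_{K'\in\mathcal N_i}d_H(K,K')\Big)^2=O(1).$$

*Proof.* Let $f_K$ be the restriction of $\operatorname{dist}(\cdot,K)$ to the boundary of $[-2,2]^3$. The gradient of the distance at a point $y$ is $(y-\pi_Ky)/|y-\pi_Ky|$, where $\pi_K$ is the projection onto $K$. This gradient is Lipschitz, uniformly in $K$, at distance at least $1$ from $K$. So all the functions $f_K$ lie in a fixed ball of the direct sum of the $W^{2,2}$ spaces of the six faces.

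We also have $d_H(K,K')\le\|f_K-f_{K'}\|_\infty$. To see this, suppose that $x\in K$ attains $\operatorname{dist}(x,K')=d_H(K,K')>0$. Continue the ray from $\pi_{K'}x$ through $x$ until it meets the boundary of the cube at $y$. Then $f_{K'}(y)=|y-x|+d_H(K,K')$, while $f_K(y)\le|y-x|$.

Apply the two results above with the supremum norm. From each part of $\mathcal P_i$ that contains some $f_K$, put one such $K$ into $\mathcal N_i$. ∎

*Proof of the upper bound in Theorem 12.* Assume $m\le2$ and let $\gamma=1/T$. For each $F\in\mathcal A_\gamma$, identify the projection of $B_d$ onto $F$ with $B_3$. For $i\ge1$, let $\mathcal F_i'$ consist of $\mathcal G_\gamma$ and the rules $\mathrm{Out}(U_F,\tilde K,\varepsilon)$, where $F\in\mathcal A_\gamma$, $\tilde K\in\mathcal N_i\cup\{\emptyset\}$, and $\varepsilon\le4$ is a multiple of $\gamma$. Thus $\ln|\mathcal F_i'|=O(2^i+\log T)$. Run Lemma 8 on these families, interleaved with those of Theorem 9.

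Fix a transcript and its at most four tubes from Corollary 6. All but $O(\log T+Z)$ entries lie in these tubes. For each tube and each color that occurs in it, project the hull $K_c$ onto the tube's flat. Let $\varepsilon_i$ be $2\gamma$ plus the largest Hausdorff distance from one of these at most twelve projections to its nearest member of $\mathcal N_i$. By Lemma 15 and Cauchy–Schwarz,
$$\sum_{i\le\log_2T}2^i\varepsilon_i=O(\sqrt{\log T}).$$

By Lemma 7, there is a constant $C\ge1$ such that, for every $i\ge1$, at most $M_i=C(2^i+\log T+Z)$ entries have score above $2\varepsilon_i$. Sort the losses of the transcript's rounds in decreasing order. There are $O(2^i)$ ranks in $(M_i,M_{i+1}]$, and the loss at each such rank is at most $2\varepsilon_i$. The losses of rank above $M_1$ therefore sum to $O(\sqrt{\log T})$.

By (6), the remaining losses sum to at most
$$\int_0^2\min\{M_1,\ O(1/\delta+Z)\}\,d\delta=O(Z+\log\log T).$$
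Summing over the transcripts and taking expectations completes the proof. ∎

## C A Polynomial-Time Variant

**Proposition 16.** *Fix $d$ and $k$. Given $T$, there is an algorithm using $\operatorname{poly}(T)$ real arithmetic operations whose expected number of $\delta$-mistakes is $O(h_n(\delta)\log(1/\delta))$ for all $\delta\in[1/T,1/2]$. In particular, its expected total loss is $O(1)$ when $n\le2$.*

*Proof.* Follow the proof of Theorem 9, using only the scales $\gamma=2^{-j}\ge1/(8T)$. Replace the rules $\mathrm{Out}$ by rules of the form "$q\in U_F$, and the projection of $q$ onto $F$ lies outside $P$". Here $P$ is empty or belongs to a sufficiently fine net of $\gamma^{-O(1)}$ halfspaces of $F$. There are now $\operatorname{poly}(T)$ rules, each computable in polynomial time, and $N_j=O(j+Z)$.

Fix a tube $U_F$ and a color $c$. If $K_c$ is empty, the rule with $P=\emptyset$ shows that the tube has fewer than $N_j$ entries. Otherwise, let $K'$ be the projection of $K_c$ onto $F$.

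Dudley's theorem [Dud74] states that a convex body of bounded diameter in $\mathbb R^n$ is contained in an intersection of $O(1+\gamma^{-(n-1)/2})$ halfspaces that lies within distance $\gamma$ of the body. (For $n\le1$ this is trivial.) Apply it to the $\gamma$-neighborhood of $K'$ in $F$. Each resulting halfspace contains $K'$ with slack $\gamma$. We can therefore replace it by a net halfspace that still contains $K'$ and is no larger within the projected ball.

The rules for these net halfspaces all miss color $c$. Together they flag every entry of $U_F$ that is more than $4\gamma$ from $K_c$. So there are $O(h_n(\gamma)N_j)$ such entries, and the mistake bound follows as before. Rounds with loss at most $1/T$ contribute at most $1$ in total, and $h_n(\delta)\log(1/\delta)$ is integrable near zero for $n\le2$. ∎
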